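# The cost of deterministic gains in the Robbins-Monro algorithm under a sector condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of the root of a function known only to satisfy $m\le R(x)/(x-\theta)\le\rho m$, where $\rho>1$ is fixed and $m\in[1,K]$ is unknown. The errors may be strongly mixing; they satisfy a maximal inequality and contain an independent Gaussian white noise. We prove that every estimator computed from a Robbins-Monro run loses a factor, in worst-case asymptotic squared error, against the benchmark $1/(m^2n)$. This factor is at least of order $K^{1/3}$ for a single decreasing sequence of gains, $\log K$ for decreasing gains chosen for the sample size, and $\sqrt{\log K}$ for arbitrary nonnegative deterministic gains. For independent Gaussian errors, the three orders are attained in probability.

**Mathematics Subject Classification:** 62L20, 62C20, 62L05.
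**Key words:** stochastic approximation, lower bound, choice of gains, sector condition, mixing.

## 1 Introduction

To find the root $\theta$ of a function $R$ observed with error, Robbins and Monro [13] proposed the recursion

$$X_{k+1}=X_k-a_kY_k,\qquad Y_k=R(X_k)+\xi_k. \tag{1}$$

Blum [1] proved its almost sure convergence, and Chung [4] studied its rate. With $a_k=a/k$, the rate $n^{-1/2}$ requires $aR'(\theta)>1/2$; see [17] for the slower regimes. Two remedies for an unknown slope are classical. Venter [15] and Lai and Robbins [8] estimate it during the run. Ruppert [14] and Polyak and Juditsky [11] keep one decreasing deterministic sequence of gains and average the iterates. For smooth $R$, the second method shows that nothing is lost by fixing the gains in advance.

Dahmani and Ait Saidi [5] work without smoothness. They assume the sector condition $m\le R(x)/(x-\theta)\le M$, strongly mixing errors and decreasing deterministic gains. For $a_k=a/k$ with $aM<1/2$, they state the almost complete rate $(n^{-am}\log n)^{1/2}$. We ask how much can be gained in their framework by changing both the gains and the estimator.

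The closest results that we know concern particular estimators. For least squares, Ge, Kakade, Kidambi and Netrapalli [6] proved lower bounds for the last iterate. They also showed that geometrically decreasing gains, chosen for the sample size, lose only a logarithm. Juditsky and Nesterov [7] had adapted to unknown convexity parameters by a multistage method, also at a logarithmic cost. An example in [19] shows that averaging can lose the rate $n^{-1/2}$ when smoothness is insufficient. Outside the recursion (1), bisection methods adapt up to logarithmic factors [16], [18]. Carmon and Hinder [2] gave lower bounds on the price of adaptation for unrestricted algorithms, for an unknown distance to the optimum and an unknown gradient bound.

Our contribution is a set of lower bounds that hold for **every estimator** computed from the run. Suppose that $M/m$ is fixed and that $m$ is known only within a factor $K$. The squared error is then multiplied by at least the following orders.

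| Choice of the observation points | Factor |
|---|---|
| (1) with a single decreasing sequence of gains | $K^{1/3}$ |
| (1) with decreasing gains chosen for the sample size | $\log K$ |
| (1) with arbitrary nonnegative deterministic gains | $\sqrt{\log K}$ |
| any sequential rule | $1$ |

The lower bounds allow dependent errors with a Gaussian component, including the autoregressive example of [5]. We prove matching upper bounds for independent Gaussian errors. In that case, the logarithmic loss of geometric decay is optimal among decreasing gains, and non-monotone gains reduce it to its square root. We also show that, for the gains of [5], no estimator has a rate $n^{-\gamma}$ with $\gamma>am$ throughout the sector class.

## 2 Algorithm and asymptotic lower bounds

All variables are defined on a probability space $(\Omega,\mathcal F,P)$. We observe $Y_k=R(X_k)+\xi_k$ for $k\le n$. An estimator is a sequence of measurable functions $T_n=T_n(Y_1,\dots,Y_n)$. The law of the errors does not depend on $R$, and may be known. We distinguish four classes of designs, with $X_1=0$ in the first three.

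- $D_1$: recursion (1) with one nonincreasing sequence $a_k>0$ such that $\sum a_k=\infty$.
- $D_2$: recursion (1) with deterministic gains $a_1\ge\dots\ge a_n\ge0$ that may depend on $n$.
- $D_3$: recursion (1) with deterministic gains $a_1,\dots,a_n\ge0$ that may depend on $n$.
- $D_4$: each $X_k$ is a measurable function of $n,Y_1,\dots,Y_{k-1}$.

We use the following assumptions.

**H1 :** The root satisfies $|\theta|\le H$, where $H>0$ is known.

**H2 :** $R$ is a Borel function, $R(\theta)=0$, and $0<m\le R(x)/(x-\theta)\le M<\infty$ for $x\ne\theta$.

**H3 :** The errors are centred and, for all real numbers $c_1,\dots,c_n$,

$$E\max_{l\le n}\Big|\sum_{k\le l}c_k\xi_k\Big|^2\le\sigma^2\sum_{k\le n}c_k^2 .$$

**H4 :** $\xi_k=\sigma_0\zeta_k+\xi'_k$, where $\sigma_0>0$ and $(\zeta_k)$ is an i.i.d. $N(0,1)$ sequence independent of $(\xi_k')$.

Assumption H3 holds for centred strongly mixing errors with $P(|\xi_k|>t)\le t^{-p}$, $\alpha(n)\le dn^{-b}$ and $1/b+2/p<1$. Indeed, Rio's maximal inequality [12, Chapter 3] bounds its left side by a constant times $\sum c_k^2\int_0^1\alpha^{-1}(u)Q_k^2(u)\,du$, where $Q_k$ is the upper quantile function of $|\xi_k|$.

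Let $\mathcal S(m,M)$ be the class of functions satisfying H1 and H2. Let $\mathcal L(m,M)$ be the subclass whose difference quotients all lie in $[m,M]$. Put

$$\pi_1(K)=K^{1/3},\qquad \pi_2(K)=\log K,\qquad \pi_3(K)=\sqrt{\log K},\qquad \pi_4(K)=1 .$$

**Theorem 1.** *Assume H3 and H4, and let $\rho>1$. There is $c=c(\rho,\sigma_0,\sigma)>0$ with the following property. For every $K\ge2$, every $i\in\{1,2,3,4\}$, every design in $D_i$ and every estimator, there are $m\in[1,K]$ and $R\in\mathcal L(m,\rho m)$ such that*

$$P\big[\,nm^2(T_n-\theta)^2>c\,\pi_i(K)\,\big]>\tfrac13\quad\text{for infinitely many }n. \tag{2}$$

The function $R$ does not depend on $n$. It is increasing and Lipschitz, but need not be differentiable at $\theta$.

**Theorem 2.** *Assume H3 and H4. Take a design in $D_1$ and any estimator, and put $A=\limsup ka_k$.*

*(a) If $0<m<M$, $Am<1/2$ and $\gamma>Am$, there is $R\in\mathcal L(m,M)$ such that $P[|T_n-\theta|>n^{-\gamma}]>1/3$ for infinitely many $n$.*

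*(b) Whatever the value of $A$, there are $m>0$ and $R\in\mathcal L(m,2m)$ for which $\sqrt n\,(T_n-\theta)$ is not bounded in probability.*

The proofs rest on two lemmas. The first shows that an estimator cannot reach accuracy of order $u$ unless the design spends enough time within distance $u$ of the root. Call $k$ a *visit* if $|X_k-\theta|\le u$. Let $\nu_n(u)$ be the number of visits up to time $n$, and put

$$\Phi_n(u)=E\min\{1,M^2u^2\nu_n(u)\},\qquad \phi_0=\tfrac1{10}\min\{1,\sigma_0^2/100\}.$$

**Lemma 1.** *Assume H4 and take any design. Let $m<M$, let $\mathcal N$ be an infinite set of integers, and let $u_n>0$ tend to $0$. Suppose that $\limsup_{n\in\mathcal N}\Phi_n(u_n)\le\phi_0$ for every $R\in\mathcal L(m,M)$ with $\theta\ne0$. Then for every estimator there is $R\in\mathcal L(m,M)$ such that*

$$P\big[|T_n-\theta|>\tfrac15(1-m/M)u_n\big]>\tfrac13\quad\text{for infinitely many }n\in\mathcal N. \tag{3}$$

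*Proof.* We combine Le Cam's two-point method with Baire's theorem.

For two functions $R_0,R_1$, put $f_k=(R_1-R_0)(X_k)/\sigma_0$ and $V=\sum_{k\le n}f_k^2$. Given $(\xi'_k)$, the likelihood ratio of $R_1$ to $R_0$, evaluated under $R_0$, is $\exp(\sum f_k\zeta_k-V/2)$. The $f_k$ are predictable, so we may stop the martingale just before its quadratic variation exceeds $v>0$. Using $(1-e^x)_+\le|x|$, we see that the total variation distance between the two laws of the data is at most

$$P_{R_0}[V>v]+\sqrt v+v/2. \tag{4}$$

The set $\mathcal L(m,M)$ is compact and metrizable for locally uniform convergence. Let $F_N$ be the set of $R$ for which the probability in (3) is at most $1/3$ for all $n\in\mathcal N$ with $n\ge N$. The root depends continuously on $R$. By (4), so does the law of the data, in total variation. Fatou's lemma then shows that $F_N$ is closed.

Suppose that $F_N$ has an interior point. After a small translation and a change of slope on a short interval, we obtain an interior point $R_0$ whose root satisfies $0<|\theta_0|<H$ and whose slope is $(m+M)/2$ near $\theta_0$. Put

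$$R_1(x)=R_0(x)-\tfrac12(M-m)\,(u_n-|x-\theta_0|)_+ .$$

For large $n$, this function belongs to $F_N$, and its root is $\theta_0+\frac12(1-m/M)u_n$.

Here $V\le M^2u_n^2\nu_n(u_n)/\sigma_0^2$. By Markov's inequality, (4) with $v=1/100$ is below $1/4$ for large $n\in\mathcal N$. No value of $T_n$ is within $\frac15(1-m/M)u_n$ of both roots, so the two error probabilities add up to at least $3/4$. This contradicts $R_0,R_1\in F_N$.

Thus each $F_N$ is nowhere dense, and some $R$ belongs to none of them. $\square$

The second lemma bounds the probability of a visit. For an interval $J$ of indices, put

$$s_1(J)=\sum_{i\in J}a_i,\qquad s_2(J)=\Big(\sum_{i\in J}a_i^2\Big)^{1/2},\qquad q_k^2=q_k^2(M)=\sum_{j<k}a_j^2\prod_{j<i<k}(1-Ma_i)_+^2 .$$

Since $\prod(1-x_i)_+\ge1-\sum x_i$ for $x_i\ge0$, we have

$$q_k\ge\big(1-Ms_1((j,k))\big)\,s_2([j,k))\qquad(j<k). \tag{5}$$

Call $k$ *early* if $Ms_1([1,k))\le3/4$. In the rest of this section, $C$ denotes constants depending only on $\sigma_0$ and $\sigma$.

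**Lemma 2.** *Assume H3 and H4. Take a design in $D_3$ and $R\in\mathcal L(m,M)$.*

*(i) If $k\le l$ and $Ms_1([k,l))\le3/4$, the probability of a visit in $[k,l]$ is at most $C\,(u+s_2([k,l)))/q_k$.*

*(ii) If $\theta\ne0$ and $u\le1$, an early index is a visit with probability at most $C(1+1/|\theta|)\sqrt u$.*

*(iii) If the gains are nonincreasing and $Ms_1([1,k))>1/2$, then $q_k^2\ge a_{k-1}/(8M)$.*

*Proof.* (i) Let $S=\max_{k\le i\le l}|\sum_{k\le j<i}a_j\xi_j|$. Suppose that $i\in[k,l]$ is a visit, and put $D=\max_{k\le j\le i}|X_j-\theta|$. Summing (1) gives $D\le u+\frac34D+2S$. Hence

$$|X_k-\theta|\le4u+8S. \tag{6}$$

We may assume $q_k>0$. Put $c_j=a_j\prod_{j<i<k}(1-Ma_i)_+$ and $g=q_k^{-1}\sum_{j<k}c_j\zeta_j$. Condition on $(\xi_j')$, on $(\zeta_j-gc_j/q_k)_{j<k}$ and on $(\zeta_j)_{j\ge k}$. This fixes $S$ and leaves $g$ standard normal.

If $g$ is lowered by $v>0$, then $X_k$ increases by

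$$\frac{\sigma_0v}{q_k}\sum_{j<k}c_ja_j\prod_{j<i<k}(1-h_ia_i)\ \ge\ \sigma_0q_kv ,$$

where the $h_i\in[m,M]$ are difference quotients of $R$ between the two trajectories. The inequality holds because $c_j>0$ implies $1-h_ia_i\ge1-Ma_i>0$ for $j<i<k$. The conditional probability of (6) is therefore at most $(4u+8S)/(\sigma_0q_k)$. By H3, $ES\le\sigma s_2([k,l))$, which proves (i).

(ii) If $s_2([1,k))\ge\sqrt u$, then $q_k\ge\sqrt u/4$ by (5), and we use (i) with $l=k$. Otherwise, apply (6) on $[1,k]$. A visit forces $|\theta|\le4u+8S$ with $ES\le\sigma\sqrt u$, and Markov's inequality applies.

(iii) Let $j$ be the largest index with $Ms_1([j,k))>1/2$. By (5), $q_k^2\ge\frac14s_2([j,k))^2\ge\frac14a_{k-1}s_1([j,k))$. $\square$

We shall mostly use the radius

$$u_n=\varepsilon/M,\qquad \varepsilon=\sqrt{\beta/n},\qquad 0<\beta\le\log n. \tag{7}$$

The function $\min\{1,\cdot\}$ is subadditive, so we can bound $\Phi_n$ by dividing the indices into groups. A group contributes at most $\beta/n$ times its expected number of visits. It also contributes at most the probability that it contains a visit. By Lemma 2(ii), the early indices contribute $o(1)$, uniformly in the gains.

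For nonincreasing gains and $k$ not early, parts (i) and (iii) give

$$P[k\text{ is a visit}]\le C\varepsilon\,(Ma_{k-1})^{-1/2}. \tag{8}$$

In particular, for a design in $D_1$,

$$\Phi_n(u_n)\le o(1)+C\beta^{3/2}(Mna_n)^{-1/2}. \tag{9}$$

*Proof of Theorem 2.* (a) Choose $Am<\gamma_0<\gamma_1<\min\{\gamma,1/2\}$. Lowering $M$ only shrinks the class, so we may assume $AM<\gamma_0$. Then $Ma_k\le\gamma_0/k$ for all $k\ge k_0$, say. Keeping only the term $j=k_0$ in $q_k$ gives $1/q_k=O(k^{\gamma_0})$.

Take $u_n=n^{-\gamma_1}$. By Lemma 2(i), for large $r$ the probability of a visit in $[2^r,2^{r+1}]$ is $O((u_n+2^{-r/2})2^{r\gamma_0})$. The sum over $r_0\le r\le\log_2n$ is $o(1)+O(2^{-r_0(1/2-\gamma_0)})$.

Each fixed index is a visit with probability tending to $0$, because $X_1\ne\theta$ and $q_k\ge a_{k-1}>0$ for $k\ge2$. Letting $r_0\to\infty$ gives $\Phi_n(u_n)\to0$. Lemma 1 applies, and $n^{-\gamma}=o(u_n)$.

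(b) If $A<\infty$, use (a) with a small $m$ and $\gamma<1/2$. If $A=\infty$, choose $\mathcal N$ along which $na_n\to\infty$, and take $\beta=\min\{\log n,(na_n)^{1/4}\}$. Then $\beta\to\infty$ and (9) tends to $0$, so Lemma 1 applies again. $\square$

*Proof of Theorem 1.* Let $M=\rho m$ and use (7). By Lemma 1, it suffices to find $m\in[1,K]$, an infinite set $\mathcal N$ and a fixed $\beta$ of order $\pi_i(K)$ such that $\limsup_{n\in\mathcal N}\Phi_n\le\phi_0$ whenever $\theta\ne0$.

**The class $D_4$.** We always have $\Phi_n\le\beta$, so we take $\beta=\phi_0$. This also settles the other classes when $K$ is bounded.

**The class $D_1$.** If $A<1/2$, then (2) follows from Theorem 2(a) with $m=1$ and $\gamma<1/2$. Otherwise $na_n\ge1/4$ for infinitely many $n$. Take $m=K$. By (9), a small multiple of $K^{1/3}$ is an admissible value of $\beta$.

For the two remaining classes, put $L=\lfloor\log_2K\rfloor+1$ and $M_j=\rho2^j$. For each large $n$, we select $M$ among $M_0,\dots,M_{L-1}$ using only the gains. Some value is selected infinitely often, and this defines $m$ and $\mathcal N$.

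**The class $D_2$.** Put $G_k=s_1([k,n])$, $G_{n+1}=0$, $h=n/L$, and

$$I_j=\{k\le n:\ \tfrac14<M_jG_k\le\tfrac12\},\qquad j\in\mathbb Z.$$

These sets are disjoint, so $\sum_{0\le j<L}\sum_{i\in\mathbb Z}|I_{j+i}|/(1+i^2)\le4n$. We can therefore select $M=M_j$ with

$$|I_{j+i}|\le4(1+i^2)h\qquad\text{for all }i\in\mathbb Z. \tag{10}$$

Let $k\in I_{j+i}$, so that $MG_k>2^{-i-2}$. Let $k'$ be the first index with $MG_{k'}\le2^{-i-3}$. Then $[k,k')\subset I_{j+i}\cup I_{j+i+1}$ and $Ms_1([k,k'))\ge2^{-i-3}$. Since the gains are nonincreasing,

$$(Ma_k)^{-1}\le C\,2^i(1+i^2)h. \tag{11}$$

Fix an integer $r\ge0$. By (8), (10) and (11), the indices of $\bigcup_{i\le r}I_{j+i}$ that are not early contribute at most

$$C\varepsilon^3h^{3/2}\sum_{i\le r}2^{i/2}(1+i^2)^{3/2}=C_r(\beta/L)^{3/2}.$$

The indices outside this union, if there are any, form an interval $[k,n]$ with $MG_k\le2^{-r-2}$. If $Ms_1([1,k))\le1/2$, they are all early. Otherwise Lemma 2(iii) applies at $k$, inequality (11) applies at $k-1$ with some $i\le r$, and $s_2([k,n))^2\le a_{k-1}G_k$. By Lemma 2(i), this interval contains a visit with probability at most $C_r(\beta/L)^{1/2}+C2^{-r/2}$. Altogether,

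$$\Phi_n\le o(1)+C_r(\beta/L)^{3/2}+C_r(\beta/L)^{1/2}+C2^{-r/2}.$$

Choose $r$ large, and then take for $\beta$ a small multiple of $L$.

**The class $D_3$.** Let $\beta$ be a positive integer. Divide $\{1,\dots,n\}$ into $\beta$ consecutive blocks of length at most $2n/\beta$. For an interval $J$, put

$$\|J\|=\max\{2s_1(J),\ s_2(J)/\varepsilon\}.$$

This quantity is monotone and subadditive. Call $J$ *active* for $M$ if $M\|J\|>1$.

We first show that a short active interval can leave $Mq_k$ small at only a few scales. Precisely, if $J=[t,k)$ has length at most $2n/\beta$ and $n\ge\beta L$, then

$$\sum_{\substack{0\le j<L\\ J\text{ active for }M_j}}\frac{\varepsilon^2}{M_j^2q_k^2(M_j)}\le C. \tag{12}$$

For the terms with $M_js_1(J)\le1/2$, we have $M_js_2(J)>\varepsilon$, and $q_k\ge s_2(J)/2$ by (5). These terms are bounded by a geometric series with sum $16/3$.

For every $j$ with $M_js_1(J)>1/2$, let $t_j$ be the largest index of $J$ such that $M_js_1([t_j,k))>1/2$. Then $t_j\le t_{j+1}$ and

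$$s_1([t_j,t_{j+1}])\ge\frac1{2M_j}-\frac1{2M_{j+1}}=\frac1{4M_j}.$$

By (5) and the Cauchy-Schwarz inequality,

$$\frac1{M_j^2q_k^2(M_j)}\le64\,(t_{j+1}-t_j+1).$$

The sum telescopes, so these terms contribute at most $64\varepsilon^2(2n/\beta+L)\le192$. This proves (12).

Put $w(J,M)=\varepsilon/(Mq_k(M))$ if $J=[t,k)$ is active for $M$, and $w(J,M)=0$ otherwise. By (12) and the Cauchy-Schwarz inequality,

$$\frac1L\sum_{0\le j<L}w(J,M_j)\le\frac C{\sqrt L}. \tag{13}$$

Now discard every $M_j$ such that $1/(2\beta)<M_j\|B\|\le1$ for some block $B$. At most $\beta(\log_2\beta+2)\le3\beta^2$ values are discarded. If $6\beta^2\le L$, at least half of the values remain. For a remaining value $M$, the numbers $M\|B\|$ of the inactive blocks add up to at most $1/2$.

Let $J_k$ be the part of the block of $k$ that strictly precedes $k$. There are three kinds of indices.

1. If $J_k$ is active, then $k$ is a visit with probability at most $Cw(J_k,M)$, by Lemma 2(i).
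2. If neither $J_k$ nor any earlier block is active, then $M\|[1,k)\|\le3/2$, so $k$ is early.
3. Otherwise, attach $k$ to the last active block $B=[t,t')$ before its own. All the indices attached to $B$ lie in an interval $[t',l]$ with $M\|[t',l)\|\le3/2$. By Lemma 2(i), they contain a visit with probability at most $Cw(B,M)$.

Consequently,

$$\Phi_n\le o(1)+C\Big(\frac\beta n\sum_{k\le n}w(J_k,M)+\sum_Bw(B,M)\Big).$$

The expression in brackets does not depend on $R$. By (13), its average over the $L$ values of $M$ is at most $C\beta/\sqrt L$. For some remaining value it is at most twice this, and we select that value. We can thus take $\beta=\lfloor c_0\sqrt L\rfloor$ with a small constant $c_0$. This integer is positive except for bounded $K$, a case already treated. $\square$

## 3 Procedures attaining the bounds

We add the following assumption, which implies H3 and H4.

**H5 :** The errors are independent with law $N(0,1)$.

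**Theorem 3.** *Let $\rho>1$ and $0<\eta<1$. Assume H5 if $i\le3$, and H3 if $i=4$. There is a constant $C$ such that, for every $K\ge2$, some design in $D_i$ and some estimator satisfy*

$$\limsup_{n\to\infty}P\big[\,nm^2(T_n-\theta)^2>C\,\pi_i(K)\,\big]\le\eta$$

*for all $m\in[1,K]$ and all $R\in\mathcal S(m,\rho m)$. For $i\ne3$, neither $C$ nor the procedure depends on $\rho$. For $i=3$, the gains can be taken from a single sequence with $\sum a_k=\infty$ and $\sum a_k^2<\infty$.*

We do not claim the first three upper bounds for dependent errors. The cases $i=2$ and $i=4$ use the familiar ideas of geometric decay [6], [7] and of bisection with sign tests [18]. The case $i=3$ uses restarts of the gains, a device known in practice from [10].

We begin with $a_k=1/k$. Let $R\in\mathcal S(m,M)$ with $m\ge1$, and assume H5. For $k\ge M$, the second moments $e_k=E(X_k-\theta)^2$ satisfy $e_{k+1}\le(1-m/k)^2e_k+k^{-2}$. Hence, as in [4],

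$$\limsup ke_k\le1/(2m-1)\le1/m. \tag{14}$$

Minkowski's inequality applied to (1) shows that $X_k$ and $Y_k$ are bounded in $L^4$.

Our estimator is the mode of the iterates, which gives a cube-root effect as in Chernoff [3]. Put $\psi(z)=(1-|z|)_+$, $\delta=m^{-5/6}n^{-1/2}$, and

$$N_i=\sum_{n/2<k\le n}\frac n{k^2}\,\psi(X_k/\delta-i),\qquad i\in\mathbb Z .$$

Let $T_n^{(m)}$ be $\delta$ times the smallest maximizer of $N_i$.

**Lemma 3.** *Under H5, there is an absolute constant $C$ such that, for $1\le m\le M<\infty$, $R\in\mathcal S(m,M)$ and $\lambda\ge1$,*

$$\limsup_nP\big[|T_n^{(m)}-\theta|>\lambda\delta\big]\le C\lambda^{-1/2}.$$

*Proof.* We may assume that $\lambda$ exceeds a large absolute constant. Put $B=m^{1/3}$ and $d_i=|i-\theta/\delta|$. The translates of $\psi$ sum to $1$, so $\sum_iN_i\ge1/2$. By (14), $E\sum_id_i^2N_i\le CB^2$ for large $n$.

Outside an event of probability $C\lambda^{-1/2}$, we therefore have $\sum_id_i^2N_i\le\lambda^{1/2}B^2$. The indices with $d_i\le2\lambda^{1/4}B$ then carry weight at least $1/4$. Hence a maximizer $i$ satisfies

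$$N_i\ge\frac1{20\lambda^{1/4}B},\qquad d_i^2\le20\lambda^{3/4}B^3. \tag{15}$$

The second inequality leaves a number of possible indices that is bounded in $n$.

Fix one of them with $d=d_i>\lambda$. By symmetry, suppose that $i>\theta/\delta$. For $r=1,2$, define

$$f(x)=\int_{x/\delta-i}^{x/\delta-i+r}\psi(z)\,dz,\qquad c_k=\frac nk f(X_k)\in[0,2].$$

A primitive of $f$ has oscillation $r\delta$, and $f'$ is $2\delta^{-2}$-Lipschitz. Apply Taylor's formula to this primitive along (1), sum over $n/2<k\le n$, and multiply by $2n\delta$. We obtain

$$N_{i-r}-N_i\ge2\delta\sum_kc_kY_k-4n\delta^2+o_P(1). \tag{16}$$

Here the third-order remainder is $O_P(1/(n\delta))$. In the second-order term, $Y_k^2$ has been replaced by $1$. This is justified because $Y_k^2-\xi_k^2\to0$ in $L^1$, while the variables $\xi_k^2-1$ have predictable coefficients of size $O(1/n)$.

Use the exponential martingale of $-\sum c_k\xi_k$ with parameter $m\delta/2$. Outside an event of probability $e^{-\sqrt d}$,

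$$\sum_kc_k\xi_k\ge-\frac{m\delta}2\sum_kc_k-\frac{2\sqrt d}{m\delta}.$$

On the support of $f$ we have $R\ge m\delta(d-3)$. Therefore

$$2\delta\sum_kc_kY_k\ge m\delta^2(d-3)\sum_kc_k-4\sqrt d/m .$$

For $r=2$ we have $f(x)\ge\frac12\psi(x/\delta-i+1)$, so $\sum c_k\ge nN_{i-1}/4$. Also $nm\delta^2=B^{-2}$ and $n\delta^2\le B^{-3}$. Put $e=9\sqrt d\,B^{-3}$. Outside a further event of probability $o(1)$, (16) yields

$$N_{i-1}\ge N_i-e,\qquad N_{i-2}\ge N_i+\frac{d-3}{4B^2}N_{i-1}-e. \tag{17}$$

The exceptional probabilities, summed over $r$ and over the possible indices, total at most $C\lambda^{-1/2}+o(1)$.

Suppose now that $i$ is a maximizer and that (15) and (17) hold. Then

$$e/N_i\le180\sqrt d\,\lambda^{1/4}B^{-2}\le Cd^{-5/6}\lambda^{3/4}\le\tfrac12 .$$

Thus $N_{i-1}\ge N_i/2$. Since $N_{i-2}\le N_i$, we get $d-3\le8B^2e/N_i\le1440\,d^{3/4}$. This is impossible for $d>\lambda$ and $\lambda$ large. $\square$

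The next two constructions use a comparison with the linear recursion

$$U_{k+1}^\mu=(1-\mu a_k)U_k^\mu-a_k\xi_k .$$

A *sweep* with integer parameters $t\ge2$ and $j_0\le0\le J$ consists of $t$ steps with gain $2^{-j}/t$, for $j=j_0,\dots,J$ in turn.

**Lemma 4.** *Assume H5. Let $R\in\mathcal S(m,M)$ and $t\ge M2^{-j_0}$. Condition on the past at the start of a sweep, and start $U^\mu$ at the current value of $X-\theta$. At the end of the sweep, $|X-\theta|$ lies stochastically between $|U^M|$ and $|U^m|$. If $1\le\mu\le\min\{M,2^J\}$, the variance $v(\mu)$ of $U^\mu$ satisfies*

$$\frac c{\mu^2t}\le v(\mu)\le\frac C{\mu^2t}$$

*with absolute constants.*

*Proof.* The law of $|y-a\xi_k|$ depends only on $|y|$ and is stochastically increasing in $|y|$. When $aM\le1$, the quantity $|x-\theta-aR(x)|$ lies between $(1-aM)|x-\theta|$ and $(1-am)|x-\theta|$. The comparison follows by induction.

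Put $x_j=\mu2^{-j}$. Stage $j$ creates variance at most $x_j/(\mu^2t)$, and the next stage multiplies it by at most $e^{-x_j}$. Since $x_J\le1$ and $\sum_jx_je^{-x_j}\le C$, the upper bound follows.

For the lower bound, take the stage with $1/2<x_j\le1$. Since $\sum_{i\ge j}x_i\le2$, each of its $t$ errors has a final coefficient of modulus at least $e^{-4}2^{-j}/t$. $\square$

*Proof of Theorem 3.*

**The class $D_1$.** Take $a_k=1/k$ and use Lepskii's method [9]. For $\mu=1,2,4,\dots$ with $\mu\le K$, let $\mathcal I_\mu$ be the closed interval with centre $T_n^{(\mu)}$ and radius $\lambda K^{1/6}/(\mu\sqrt n)$. Let $T_n$ be the midpoint of the last nonempty intersection $\mathcal I_1\cap\mathcal I_2\cap\dots\cap\mathcal I_\mu$.

For every $\mu\le m$, we have $R\in\mathcal S(\mu,\rho m)$. By Lemma 3, all the corresponding intervals contain $\theta$, except with asymptotic probability at most

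$$C\lambda^{-1/2}\sum_\mu(\mu/K)^{1/12}\le C'\lambda^{-1/2}.$$

When they do, $|T_n-\theta|\le4\lambda K^{1/6}/(m\sqrt n)$. It remains to choose $\lambda$ large.

**The class $D_2$.** Put $J=\lceil\log_2K\rceil$ and $t=\lfloor n/(J+2)\rfloor$. Use the gains $1/k$ for $k\le t$, then a sweep with $j_0=0$, then zero gains. Let $T_n$ be the last iterate. By (14) and Lemma 4, for large $n$,

$$E(T_n-\theta)^2\le\frac{2e^{-2m}}{mt}+\frac C{m^2t}\le\frac{C'\log K}{m^2n}.$$

Markov's inequality gives the result.

**The class $D_3$.** We make many short attempts and keep the one with the smallest measured residual.

Let $\lambda\ge1$, and let $N\ge\lambda$ be an integer with $J:=N^2\ge\log_2(\rho K)$. Epoch $r\ge1$ uses $t=2^r$ and consists of $N$ cycles. A cycle is a sweep with $j_0=-J$, followed by a pause of $Jt$ steps with gain zero. In each epoch the gains sum to at least $1$, and their squares sum to $O(2^{-r})$. The two series conditions therefore hold.

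Consider a late epoch. Put $s=1/(m\sqrt t)$ and $\omega=1/(N\sqrt t)$. Let $Z_1,\dots,Z_N$ be the positions during the pauses. The mean of the observations in pause $i$ is

$$\bar Y_i=R(Z_i)+\omega g_i,$$

where the $g_i$ are independent $N(0,1)$ variables, independent of all the $Z_j$. The output of the epoch is the $Z_i$ with the smallest $|\bar Y_i|$. Let $T_n$ be the output of the last completed epoch.

A sweep multiplies the starting value of $U^m$ by at most $\kappa=\exp(-2^J)$. By Lemma 4, a cycle turns a second moment $e$ into at most $\kappa^2e+Cs^2$. From one cycle to the next, $s^2$ is at worst halved, and $2\kappa^2<1/2$. So in late epochs every cycle starts with $E(X-\theta)^2\le Cs^2$. Outside an event of probability $CN^3\kappa^2$, all $N$ starting points then satisfy

$$\kappa|X-\theta|\le\lambda s/(2N).$$

From such a starting point, Lemma 4 gives $|Z_i-\theta|\le\lambda s/N$ with conditional probability at least $c\lambda/N$. Consider the first cycle in which this happens. Its $g_i$ is standard normal, so

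$$P\big[\min_i|\bar Y_i|>2\rho\lambda\omega\big]\le CN^3\kappa^2+e^{-c\lambda}+\lambda^{-2}. \tag{18}$$

It remains to exclude a distant point with a small residual. Suppose that $|\bar Y_i|\le2\rho\lambda\omega$ and $m|Z_i-\theta|>4\rho\lambda\omega$. Then $|g_i|>2\rho\lambda$ and $|Z_i-\theta|\le2s|g_i|/N$. The comparison with $U^{\rho m}$ gives $P[|Z_i-\theta|\le y]\le C\rho y/s$ for all $y>0$. Hence such an index exists with probability at most

$$C\rho\,E\big[|g_1|\,\mathbf 1_{\{|g_1|>2\rho\lambda\}}\big]\le C/\lambda. \tag{19}$$

Choose $\lambda$, and then $N_0\ge\lambda$, so that (18) and (19) add up to at most $\eta$ whenever $N\ge N_0$. Take $N=\max\{N_0,\lceil\sqrt{\log_2(\rho K)}\rceil\}$. If the last epoch completed at time $n$ has parameter $t$, then $n\le16N^3t$. With probability at least $1-\eta$,

$$nm^2(T_n-\theta)^2\le16N^3t\,(4\rho\lambda\omega)^2=256\rho^2\lambda^2N .$$

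The right side is of order $\sqrt{\log K}$.

**The class $D_4$.** Put $G=\lfloor\frac34\log_4n\rfloor$, $t_g=\lfloor n4^{-g}/3\rfloor$ and $\tau_g=\lambda\sigma4^g/\sqrt n$. Start from the interval $[-H,H]$ and run the phases $g=G,\dots,1$, each of four rounds.

In a round, observe each of the two trisection points $t_g$ times. If one of the two means exceeds $\tau_g$ in modulus, cut the interval at one such point and keep the side indicated by the sign. This uses fewer than $n$ observations, in blocks of time fixed in advance.

By H3 and Chebyshev's inequality, for large $n$ every mean error is at most its threshold in modulus, except with probability $11/\lambda^2$. On this event the interval always contains $\theta$. If its length exceeds $12\tau_g/m$, one of the two points has $|R|>2\tau_g$, so the round multiplies the length by at most $2/3$.

For large $n$ we have $2H\le12\tau_{G+1}/m$. Since $(2/3)^4<1/4$, induction shows that the length after phase $g$ is at most $12\tau_g/m$. The midpoint of the last interval is therefore within $24\lambda\sigma/(m\sqrt n)$ of $\theta$. Choose $\lambda^2=11/\eta$. $\square$

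**Application.** *Regression with autoregressive errors.*

Consider the stationary errors of the example in [5],

$$\xi_k=\varphi\xi_{k-1}+v_k,\qquad|\varphi|<1,$$

where $(v_k)$ is a nondegenerate Gaussian white noise. They are geometrically mixing, so H3 holds. Their spectral density is bounded away from zero. Subtracting a small constant from it gives the decomposition H4 in law. Theorems 1 and 2 therefore apply.

For the gains $a/k$ with $aM<1/2$ and $m<M$, Theorem 2(a) shows that the exponent $am/2$ stated in [5] cannot be raised above $am$. This holds for every estimator, and even for convergence in probability. By Theorem 2(b), no other decreasing sequence of gains with divergent sum yields the rate $n^{-1/2}$ for all functions satisfying a sector condition.
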